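\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{{\mathbb H}^n}
\newcommand{\J}{{\rm J}}

\begin{document}

\title{Convexity of quadratic functions on the hyperbolic space\\ from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira, N\'emeth and Zhu proved that four properties of a quadratic form are equivalent: it is geodesically convex on the hyperbolic space, it is nonnegative on the boundary of the Lorentz cone, it becomes positive semidefinite after adding a multiple of the Lorentzian form, and it is bounded from below on the hyperbolic space. We derive the whole theorem from one identity, obtained by expanding two squares. The proof uses neither Finsler's lemma nor the S-lemma, and it needs no Riemannian Hessian, compactness or separation argument.
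\end{abstract}

\section{Introduction}

A function which is not convex in the Euclidean sense may be convex along the geodesics of its constraint set, and then its local minimizers on that set are global. Quadratic functions on spaces of constant curvature are among the few classes for which this property has explicit criteria. For the sphere see \cite{FerreiraNemeth,BoltonNemeth}, and for the hyperbolic space see \cite{FNZ} in the homogeneous case and \cite{FNZ2} in the non-homogeneous one.

The main theorem of Ferreira, N\'emeth and Zhu \cite[Theorem~1]{FNZ} gives three characterizations of the convexity of $f(p)=p^\top Ap$ on the hyperboloid. They are the nonnegativity of the form on the boundary of the Lorentz cone, the existence of a multiplier $\alpha$ making $A+\alpha\J$ positive semidefinite, where $\J$ is the Lorentzian matrix, and the boundedness of $f$ from below. Their proof starts from the Riemannian Hessian and obtains the multiplier from Finsler's lemma \cite{Finsler} and the S-lemma \cite{PolikTerlaky}. Taken on its own, the equivalence of the two algebraic conditions is classical. It is a case of the non-strict Finsler lemma, see \cite{More}, known in operator theory as the Krein--\v{S}mul'jan theorem \cite{KreinSmuljan}; see also \cite[Chapter~II]{Bognar} and \cite[Section~3]{GMM}.

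Our aim is to give a shorter, self-contained proof of the four-way equivalence. Write $q(z)=z^\top Az$ and split a point of the hyperboloid as $p=x+y$, with $x$ and $y$ light-like. The mixed terms cancel in
\[
q(rx+sy)-rs\,q(x+y)=(r^2-rs)\,q(x)+(s^2-rs)\,q(y).
\]
For $rs=1$ this is a formula for $f$ along a geodesic, which displays both convexity and boundedness. For $rs\le 0$ the two coefficients on the right are nonnegative, which yields the multiplier. Two of the ideas involved are old. Describing a geodesic by its two light-like directions is standard in hyperbolic geometry. Comparing a time-like and a space-like vector in the plane they span, and then taking an infimum as the multiplier, comes from the classical proof of the Krein--\v{S}mul'jan theorem. Our contribution is the observation that a single identity does both the geometric and the algebraic work.

The paper is organized as follows. Section~\ref{sec:not} fixes the notation and Section~\ref{sec:hyp} states the two textbook facts about the hyperboloid that we use. Section~\ref{sec:main} contains the identity and the proof of the theorem. In Section~\ref{sec:fin} we compare the argument with the earlier ones.

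\subsection{Notation} \label{sec:not}

Let $n\ge 1$, let $e_1,\ldots,e_{n+1}$ be the standard basis of $\R^{n+1}$, and put
\[
\J:={\rm diag}(1,\ldots,1,-1),\qquad \langle x,y\rangle:=x^\top \J y,\qquad x,y\in\R^{n+1}.
\]
A vector $x$ is {\it light-like} if $\langle x,x\rangle=0$. The boundary of the Lorentz cone is
\[
\partial{\cal L}:=\{x\in\R^{n+1}:~\langle x,x\rangle=0,~x_{n+1}\ge 0\}.
\]
A symmetric matrix $A$ is {\it $\partial{\cal L}$-copositive} if $x^\top Ax\ge 0$ for all $x\in\partial{\cal L}$. Since $x^\top Ax$ is even in $x$, this is the same as $x^\top Ax\ge0$ for all light-like $x$.

\section{Basic Facts About the Hyperbolic Space} \label{sec:hyp}

The {\it hyperbolic space} and its {\it tangent space} at $p$ are
\[
\Hn:=\{p\in\R^{n+1}:~\langle p,p\rangle=-1,~p_{n+1}>0\},\qquad
T_p\Hn:=\{v\in\R^{n+1}:~\langle p,v\rangle=0\}.
\]
We use two standard facts, see \cite[Chapter~3]{Ratcliffe}. First, $\langle\cdot,\cdot\rangle$ is positive definite on each $T_p\Hn$, where it is the Riemannian metric. We call $v\in T_p\Hn$ a {\it unit vector} if $\langle v,v\rangle=1$. Second, up to an affine change of parameter, the nonconstant geodesic segments are exactly the restrictions to intervals of the curves
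\begin{equation} \label{eq:geo}
\gamma(t)=(\cosh t)\,p+(\sinh t)\,v,\qquad t\in\R,
\end{equation}
where $p\in\Hn$ and $v\in T_p\Hn$ is a unit vector.

\begin{definition}
A function $f:\Hn\to\R$ is {\it hyperbolically convex} if it is convex along every geodesic segment, that is, if $f\circ\gamma:\R\to\R$ is convex for every curve \eqref{eq:geo}.
\end{definition}

\section{Characterization of Hyperbolically Convex Quadratic Functions} \label{sec:main}

In this section $A=A^\top\in\R^{(n+1)\times(n+1)}$, $q(z):=z^\top Az$ for $z\in\R^{n+1}$, and $f$ is the restriction of $q$ to $\Hn$. We start with the identity.

\begin{lemma} \label{le:id}
Let $p\in\Hn$, let $v\in T_p\Hn$ be a unit vector, and put $x:=(p+v)/2$ and $y:=(p-v)/2$. If $z=rx+sy$ with $r,s\in\R$, then $\langle z,z\rangle=-rs$ and
\begin{equation} \label{eq:id}
q(z)+f(p)\langle z,z\rangle=(r^2-rs)\,q(x)+(s^2-rs)\,q(y).
\end{equation}
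In particular, $x$ and $y$ are light-like, and along the geodesic \eqref{eq:geo} we have
\begin{equation} \label{eq:fg}
f(\gamma(t))=f(p)+(e^{2t}-1)\,q(x)+(e^{-2t}-1)\,q(y).
\end{equation}
\end{lemma}

\begin{proof}
From $z=\frac{r+s}{2}\,p+\frac{r-s}{2}\,v$ we get $\langle z,z\rangle=-rs$. Hence the left side of \eqref{eq:id} equals $q(rx+sy)-rs\,q(x+y)$. On expanding, the terms $2rs\,x^\top Ay$ cancel and the right side remains. The choice $r=e^t$, $s=e^{-t}$ gives $z=\gamma(t)$ and thus \eqref{eq:fg}.
\end{proof}

We can now prove \cite[Theorem~1]{FNZ}.

\begin{theorem} \label{th:main}
For every symmetric $A\in\R^{(n+1)\times(n+1)}$, the statements below are equivalent:
\begin{enumerate}
\item[(i)] $f(p)=p^\top Ap$ is hyperbolically convex on $\Hn$;
\item[(ii)] $A$ is $\partial{\cal L}$-copositive;
\item[(iii)] $A+\alpha\J$ is positive semidefinite for some $\alpha\in\R$;
\item[(iv)] $f$ is bounded from below on $\Hn$.
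\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\implies$(ii). Let $0\ne x\in\partial{\cal L}$, scaled so that $x_{n+1}=1/2$. Then $x=(p+v)/2$, where $p:=e_{n+1}$ and $v:=(2x_1,\ldots,2x_n,0)^\top$ is a unit vector of $T_p\Hn$. The function \eqref{eq:fg} is convex, so its second derivative is nonnegative, that is, $q(x)+e^{-4t}q(y)\ge0$ for all $t$. Letting $t\to+\infty$ gives $q(x)\ge 0$.

\medskip
(ii)$\implies$(iii). Let $p\in\Hn$ and $z\in\R^{n+1}$. The vector $z+\langle z,p\rangle p$ lies in $T_p\Hn$, so it is a multiple (possibly zero) of a unit vector $v\in T_p\Hn$. Thus $z$ is in the span of $p$ and $v$, and $z=rx+sy$ as in Lemma~\ref{le:id}. If $\langle z,z\rangle=-rs\ge0$, then the right side of \eqref{eq:id} is nonnegative by (ii). Therefore
\begin{equation} \label{eq:key}
q(z)+f(p)\langle z,z\rangle\ge 0\qquad\mbox{whenever } p\in\Hn \mbox{ and } \langle z,z\rangle\ge 0.
\end{equation}
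The case $z=e_1$ shows that $\alpha:=\inf_{\Hn}f$ is finite. Taking the infimum over $p$ in \eqref{eq:key} gives $q(z)+\alpha\langle z,z\rangle\ge0$ whenever $\langle z,z\rangle\ge 0$. Any other $z$ has the form $cp$ with $c\in\R$ and $p\in\Hn$, and then $q(z)+\alpha\langle z,z\rangle=c^2(f(p)-\alpha)\ge 0$. Hence $A+\alpha\J$ is positive semidefinite.

\medskip
(iii)$\implies$(iv). For $p\in\Hn$ we have $f(p)-\alpha=p^\top(A+\alpha\J)p\ge0$.

\medskip
(iv)$\implies$(i). Take any geodesic \eqref{eq:geo}. If $q(x)<0$ or $q(y)<0$, then \eqref{eq:fg} tends to $-\infty$ as $t\to+\infty$ or $t\to-\infty$, respectively. So (iv) forces $q(x)\ge0$ and $q(y)\ge 0$, and then \eqref{eq:fg} is convex in $t$.
\end{proof}

\begin{remark}
The second and third implications show that, when $f$ is hyperbolically convex, $\inf_{\Hn}f$ is the largest admissible $\alpha$ in (iii). This infimum need not be attained. For $q(z)=(z_{n+1}-z_1)^2$ the function $f$ is positive, and it equals $e^{-2t}$ along $(\cosh t)e_{n+1}+(\sinh t)e_1$. The proof needs no special treatment for such matrices.
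\end{remark}

The second theorem of \cite{FNZ} on quadratic functions concerns the decomposition
\begin{equation} \label{eq:block}
A=\begin{pmatrix}\bar A& a\\ a^\top&\sigma\end{pmatrix},\qquad \bar A\in\R^{n\times n},\quad a\in\R^n,\quad \sigma\in\R.
\end{equation}
All three items of \cite[Theorem~2]{FNZ} are contained in the next corollary, where $\lambda_{\min}$ denotes the smallest eigenvalue. For $a\neq0$, the sufficient condition is stated there with a strict inequality.

\begin{corollary}
With the notation \eqref{eq:block}, the following hold:
\begin{enumerate}
\item[(i)] hyperbolic convexity of $f$ implies $\sigma+\lambda_{\min}(\bar A)\ge 0$;
\item[(ii)] $\sigma+\lambda_{\min}(\bar A)\ge 2\sqrt{a^\top a}$ implies hyperbolic convexity of $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
The cone $\partial{\cal L}$ consists of the nonnegative multiples of the vectors $(\pm u^\top,1)^\top$ with $u\in\R^n$ and $u^\top u=1$. By Theorem~\ref{th:main}, $f$ is therefore hyperbolically convex if and only if
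\[
\sigma+u^\top\bar Au\ge 2|a^\top u|\qquad\mbox{whenever } u^\top u=1.
\]
For (i), let $u$ be an eigenvector for $\lambda_{\min}(\bar A)$. For (ii), use $u^\top\bar Au\ge\lambda_{\min}(\bar A)$ and $|a^\top u|\le\sqrt{a^\top a}$.
\end{proof}

\section{Final Remarks} \label{sec:fin}

The proof of Theorem~\ref{th:main} in \cite{FNZ} consists of three separate arguments. Convexity is linked to the other conditions through the Hessian criterion and two lemmas on pairs of light-like vectors. The multiplier is found by applying Finsler's lemma to $A+\frac1k{\rm I}$, bounding the resulting multipliers and passing to a subsequence. Boundedness from below is treated by an approximation followed by the S-lemma.

That proof can be shortened with known tools. The Krein--\v{S}mul'jan theorem gives (ii)$\implies$(iii) directly, and the approximation alone gives (iv)$\implies$(ii). This is the simplest earlier route that we know of. It still has three separate parts, and one of them is the proof of the quoted theorem, which locates two light-like vectors through the roots of a quadratic equation and then combines the two resulting inequalities. Here Lemma~\ref{le:id} replaces the computations in all three parts. The light-like vectors are simply $(p\pm v)/2$, and the Krein--\v{S}mul'jan inequality \eqref{eq:key} is read off from the signs in the same formula that describes $f$ along geodesics.

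\end{document}
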